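# Safe Screening of Non-Support Vectors with Local Norms in Pathwise Kernel SVM Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we derive a safe rule that screens out non-support vectors (non-SVs) for a whole interval $[C,(1+h)C]$ of regularization parameters. It covers Gaussian and Matérn kernels, with or without an unregularized bias term. Earlier rules bound each margin through a global norm or duality gap, so their bounds widen as the sample size $n$ grows. In fixed input dimension, our bounds have width $O(h\sqrt{1+Cn_0})$ up to logarithmic factors, where $n_0$ is the largest number of instances in a cube whose side is one bandwidth. This holds for every data set and does not involve $n$. We also give data on which the earlier ball and dome rules screen out $O(1)$ instances, while ours screens out all of the $2n/5$ instances that can be screened.

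## 1. Introduction

Safe screening (El Ghaoui et al., 2010) removes variables from an optimization problem without changing its solution. Ogawa et al. (2013, Theorem 2) brought it to the support vector machine (SVM) by enclosing a segment of the regularization path in a dome. They left two questions open. Their rule removed few instances with the Gaussian kernel, so they asked which kernels are suitable. They also asked how to treat a bias term.

Later work shrank the enclosing region. Wang et al. (2014) gave a smaller dome and the DVI ball, and Ogawa et al. (2014) intersected two balls. Duality-gap balls (Fercoq et al., 2015; Zimmert et al., 2015; Shibagaki et al., 2016) accept inexact solutions, and Tran et al. (2023) unified and tightened the known balls. Recent SVM rules still rest on a global gap (Nguyen et al., 2026; Gladin & Ibodova, 2026). The closest test that uses kernel decay is Theorem 2 of Hsieh et al. (2014), but its threshold involves $\sqrt n$, a sum over all pairs in different clusters, and the smallest eigenvalue of the kernel matrix.

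Our main contribution (Theorem 4) is a rule in which each instance pays only for the part of the norm located near it. The bias needs a separate argument, because it couples instances at every distance. We prove that it too moves at a rate independent of $n$, with no non-degeneracy assumption. Consequently, the number of rules needed to cover a path at a given resolution does not grow with $n$ (Corollary 5). We know of no earlier rule with this property. We also localize the duality gap (Theorem 6) and prove a separation from the earlier ball and dome rules (section 5).

Exponential weights and complex frequency shifts come from Combes & Thomas (1973) and Agmon (1982). Pointwise bounds from weighted positivity appear in Maz'ya (2002). Decay estimates are known for kernel interpolation on well-distributed points (Hangelbroek et al., 2010) and for well-conditioned programs on graphs (Shin et al., 2022). We assume nothing about the spacing of the points or the conditioning of the kernel matrix.

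## 2. Problem Setup

Let $(x_j,y_j)\in\mathbb R^d\times\{\pm1\}$, $j=1,\dots,n$, be a training set in which both labels occur. The kernel is $K(x-x')=\langle\phi(x),\phi(x')\rangle$ with $K(0)=1$, and inputs are scaled to unit bandwidth. With $f(x)=\langle w,\phi(x)\rangle$, the SVM solves

$$\min_{w,\theta}\ \tfrac12\|w\|^2+C\sum_j[1-m_j]_+,\qquad m_j:=y_j(f(x_j)+\theta).\tag{1}$$

The bias $\theta$ is either free or fixed to $0$. The dual is

$$\max_{\alpha\in[0,C]^n}\ \sum_j\alpha_j-\tfrac12\sum_{j,k}\alpha_j\alpha_ky_jy_kK(x_j-x_k),\tag{2}$$

with the extra constraint $\sum_jy_j\alpha_j=0$ when $\theta$ is free. Any primal and dual optimal solutions satisfy $f=\sum_j\alpha_jy_jK(\cdot-x_j)$ and

$$m_j>1\Rightarrow\alpha_j=0,\qquad m_j<1\Rightarrow\alpha_j=C.\tag{3}$$

Following Ogawa et al. (2013), we write $\mathcal R,\mathcal E,\mathcal L$ for the instances with $m_j>1$, $m_j=1$, $m_j<1$. An instance is *screened out* if we certify either $\alpha_j=0$ or $\alpha_j=C$ before training.

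## 3. Screening Non-Support Vectors

Suppose that we have an optimal solution $(\alpha^a,\theta_a)$ at $C_a$, with weight vector $w_a$, function $f_a$ and margins $m^a_j$. We want one rule for all $C\in[C_a,C_b]$. Put $h:=C_b/C_a-1>0$.

**Properties of the optimal solutions** Each instance supplies its own inequality.

**Lemma 1** *For every optimal solution at $C$ and every $j$,*

$$(\alpha_j/C-\alpha_j^a/C_a)(m_j-m_j^a)\le0.\tag{4}$$

Indeed, if $m_j>m^a_j$, then $m_j>1$ or $m_j^a<1$, and (3) makes the first factor nonpositive. The other case is symmetric.

**Basic idea** Adding the inequalities (4) with equal weights gives the DVI ball. To bound the margin at a point $x$, we add them with weights $\omega_x(x_j)$ instead, where for some $\lambda>0$

$$\omega_x(z):=\omega(z-x),\qquad \omega(z):=\prod_{k=1}^d\frac1{\cosh(\lambda z_k)}.$$

The weighted sum still controls a seminorm if the kernel has the following property. We call $K$ *$(\lambda,\varepsilon)$-sectorial* if $I:=\int K>0$ and, for each $v\in\{\pm\lambda/2\}^d$, there is a complex function $S_v$ with

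$$e^{v^\top z}K(z)=\int e^{\mathrm i\xi^\top z}S_v(\xi)\,d\xi,\qquad\int|S_v|\le2,\qquad\int\big[|S_v|-2\,\mathrm{Re}\,S_v\big]_+\le\varepsilon.\tag{5}$$

**Lemma 2** *The Gaussian kernel $e^{-\|z\|^2/2}$ is $(\lambda,\,6e^{-2/(d\lambda^2)})$-sectorial for $\lambda\le1/\sqrt d$. The Matérn kernel with spectral density proportional to $(1+\|\xi\|^2)^{-p}$, $p>d/2$, is $(\lambda,0)$-sectorial for $\lambda\le1/(p\sqrt d)$.*

The Laplace kernel is the case $p=(d+1)/2$. From now on $K$ is $(\lambda,\varepsilon)$-sectorial.

We identify a vector $\beta\in\mathbb R^n$ with the measure that puts mass $\beta_j$ at $x_j$. For signed measures with $\int\sqrt\omega\,d|\beta|<\infty$, write

$$u_\beta(z):=\int K(z-z')\,d\beta(z'),\qquad D_x(\beta,\gamma):=\int\omega_xu_\gamma\,d\beta.$$

**Lemma 3** *For each $x\in\mathbb R^d$ there is a seminorm $N_x$ such that, for all $\beta,\gamma,z$,*

$$|D_x(\beta,\gamma)|\le N_x(\beta)N_x(\gamma),\tag{6a}$$
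$$\omega_x(z)\,u_\beta(z)^2\le2N_x(\beta)^2,\tag{6b}$$
$$N_x(\beta)^2\le2D_x(\beta,\beta)+\varepsilon\Big(\int\sqrt{\omega_x}\,d|\beta|\Big)^2.\tag{6c}$$

**Computing the bounds** Let $V$ be any upper bound on $\sup_x\sum_j\sqrt{\omega_x(x_j)}$, for example $V=n$. Define

$$\eta:=\sqrt\varepsilon\,C_bV,\qquad R_i:=\Big(2\sum_j\omega(x_j-x_i)\,\alpha_j^ay_jf_a(x_j)+\eta^2\Big)^{1/2}.\tag{7}$$

We call $R_i$ the *local norm* at $x_i$. It is real by (6c).

For the bias, choose any $L\ge\log(6d)$ and put

$$J:=(2L)^d,\qquad\tau:=2de^{-L},\qquad A:=\Big(\frac{2(\pi/\lambda)^d}{I}+\frac{\varepsilon(2\pi/\lambda)^{2d}}{I^2}\Big)^{1/2},$$

$$R_*:=\sqrt{2C_aV}+2A|\theta_a|+\eta,\qquad B:=\sqrt J\,(4hR_*+3\eta)+18\tau JC_bV.\tag{8}$$

In the model without bias, set $B:=0$ instead.

**Theorem 4** *Let*

$$\rho_i:=3hR_i+2\eta+(1+5A)B,\qquad\ell_i:=m_i^a-\rho_i,\qquad u_i:=m_i^a+\rho_i.$$

*For every $C\in[C_a,C_b]$ and every optimal solution at $C$,*

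$$\ell_i>1\ \Rightarrow\ \alpha_i=0,\qquad u_i<1\ \Rightarrow\ \alpha_i=C.\tag{9}$$

*Moreover, $|\theta-\theta_a|\le B$ and $\ell_i\le m_i\le u_i$, except possibly when $\theta$ is free and $\alpha=(C/C_a)\alpha^a$.*

The exception allows for a non-unique optimal bias and does not affect (9). All proofs not given in the text are in the supplementary.

**Kernelization** The rule uses only the inputs, multipliers and decision values. Computing $R_i$ takes one sum over the current support vectors, which is the cost of evaluating $f_a(x_i)$ once. The test then takes $O(1)$ time. Our bounds can be intersected with those of any other safe rule, so no instance screened by an earlier rule need be lost.

**Interpretation** Without the weights, the sum in (7) equals $\|w_a\|^2$, and the DVI radius at $C_b$ is $h\|w_a\|/2$. Every support vector contributes to that radius, however far it is from $x_i$. In $R_i$, distant contributions are damped exponentially. The term $B$ is common to all instances, but it also contains no unweighted sum over the data.

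## 4. Pathwise SVM Computation

Model selection requires the solutions over a range $[C^{(1)},C^{(T)}]$ (Hastie et al., 2004). We now count the rules needed to cover it.

### 4.1. Covering the path

Let $n_0$ be the largest number of instances in an axis-parallel unit cube.

**Corollary 5** *Fix $d$ and a Gaussian or Matérn kernel, with or without bias. There is a constant $c$ such that, for every data set, every $h\le1$ and every $M\ge1+C_bn_0$, the parameters $\lambda,L,V$ can be chosen so that*

$$\rho_i\le c\,h\sqrt M\,\log^{4d}(eM/h)\quad\text{for all }i.\tag{10}$$

*Hence, for $\delta\in(0,1)$ and $M=1+C^{(T)}n_0$, the path is covered by*

$$O\Big(1+\frac{\sqrt M}{\delta}\,\log^{4d}\!\Big(\frac{eM}\delta\Big)\log\frac{C^{(T)}}{C^{(1)}}\Big)$$

*rules. Each rule screens out, on its entire interval, every instance with $|m_i^a-1|>\delta$.*

To compute the path, we apply (9), solve (2) over the remaining variables at the desired values up to $C_b$, and use the solution at $C_b$ as the next reference. A free bias is recovered by minimizing (1) over $\theta$.

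As a bound on the movement of the margins, (10) is optimal up to the logarithm. Take the Gaussian kernel with $d=1$ and $C_ak$ large. Put $k/2$ instances of label $\pm1$ at $\pm t$, where $t^2=1/(4C_ak)$, and one positive instance at $1$. Set $\theta=0$, give the first $k$ instances $\alpha_j=C$, and give the last one $0$. For $C\in[C_a,2C_a]$, the first $k$ margins are at most $Ckt^2\le1/2$, and the last margin is $Ck\,e^{-(1+t^2)/2}\sinh t>1$. So this solution is optimal, and its last margin moves by at least $h\sqrt{C_ak}/4$.

### 4.2. Using inexact solutions or both ends of an interval

The same weights localize the duality gap. Put

$$g(C,\alpha,m):=C[1-m]_+-\alpha(1-m),$$

which is nonnegative for $0\le\alpha\le C$.

**Theorem 6** *Consider the model without bias.*

*(i) Let $C\le C_b$, let $\bar\alpha\in[0,C]^n$ be arbitrary, and let $\bar m_j$ be the margins it generates. The optimal margins at $C$ satisfy*

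$$(m_i-\bar m_i)^2\le4\sum_j\omega(x_j-x_i)\,g(C,\bar\alpha_j,\bar m_j)+2\eta^2.\tag{11}$$

*(ii) Let $\alpha^b$ be optimal at $C_b$, with margins $m_j^b$, and put*

$$\Gamma_i:=\sum_j\omega(x_j-x_i)\big(g(C_b,\alpha_j^b,m_j^a)+g(C_a,\alpha_j^a,m_j^b)\big).$$

*Then, for all $C\in[C_a,C_b]$,*

$$\Big|m_i-\frac{m_i^a+m_i^b}2\Big|\le\sqrt{\frac{(m_i^a-m_i^b)^2}4+\Gamma_i}+\sqrt2\,\eta.$$

The gap ball for the same $\bar\alpha$ gives $(m_i-\bar m_i)^2\le G:=\sum_jg(C,\bar\alpha_j,\bar m_j)$. The first term in (11) is always at most $4G$, and its average over $i$ is at most $4(V/n)G$.

In (ii), an instance contributes nothing to $\Gamma_i$ if it lies in the same one of $\mathcal R,\mathcal E,\mathcal L$ at both ends. The bound therefore pays only for changes of status, weighted by their proximity to $x_i$.

## 5. Comparison with Earlier Rules

In this section there is no bias. Write $z_j:=y_j\phi(x_j)$ and $H(w):=\sum_j[1-\langle z_j,w\rangle]_+$. Let $(w^*,\alpha^*)$ be optimal at $C$. Given primal references $\tilde w$ and dual references $\tilde\alpha\in[0,C]^n$, consider three kinds of sets:

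- (I) the ball $\|w\|^2-\langle\tilde w,w\rangle\le CH(\tilde w)-\sum_j\tilde\alpha_j(1-\langle z_j,w\rangle)$;
- (II) the ball $\|w\|^2\le\langle\tilde w,w\rangle$, where $H(\tilde w)\le H(w^*)$;
- (III) a half-space with normal $\tilde w$ that contains $w^*$.

We call a rule *global* if it bounds the margins over an intersection of supersets of such sets. The domes of Ogawa et al. (2013) and Wang et al. (2014) come from (II) and (III). The DVI ball and both balls of Ogawa et al. (2014) have the form (I). So does the ball of Tran et al. (2023), applied to (2), and it lies inside the gap balls. All these rules are therefore global.

**Proposition 7** *Let $q$ be the dimension of the span of $w^*$, all $\tilde w$ and all $\sum_j\tilde\alpha_jz_j$. Let $W:=\max_i\sum_j|K(x_i-x_j)|$. Suppose that every primal reference satisfies*

$$\Delta(\tilde w):=\sum_jg(C,\alpha_j^*,\langle z_j,\tilde w\rangle)\ge2(1+CW)^2.$$

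*Then a global rule screens out at most $2qW$ instances.*

**Toy example** The quantity $\Delta$ adds up over the data set, while $W$ need not grow. This yields a separation even when the global rule is given the solutions at both ends.

**Proposition 8** *For the Gaussian kernel on the line, there are a fixed interval $[C_a,C_b]$ and arbitrarily large data sets with the following properties.*

*(i) Theorem 4 screens out $2n/5$ instances, and no other instance can be safely screened on this interval.*

*(ii) Consider a global rule whose primal references lie on the segment between the optimal solutions $w_a$ and $w_b$, and which uses at most $q_0$ dual references for each $C$. It screens out at most $6(q_0+3)$ instances on this interval.*

## 6. Conclusions and Discussions

We have addressed both questions of Ogawa et al. (2013). Condition (5) describes kernels for which screening can be localized, and it includes the Gaussian kernel. An unregularized bias costs only logarithmic factors in the guarantee (10).

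The gain requires data that extend over many bandwidths, and we claim none for the linear kernel. Our constants grow exponentially with $d$, and those for the bias are large. Condition (5) is only shown to be sufficient. We have not run numerical experiments, so the data size at which the rule pays off in practice remains to be determined.

## References

Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

Combes, J. M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination in sparse supervised learning. arXiv:1009.3515, 2010.

Fercoq, O., Gramfort, A., and Salmon, J. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

Gladin, E. and Ibodova, E. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

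Hangelbroek, T., Narcowich, F. J., and Ward, J. D. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

Hastie, T., Rosset, S., Tibshirani, R., and Zhu, J. The entire regularization path for the support vector machine. *JMLR*, 5, 2004.

Hsieh, C.-J., Si, S., and Dhillon, I. S. A divide-and-conquer solver for kernel support vector machines. *ICML*, 2014.

Maz'ya, V. The Wiener test for higher order elliptic equations. *Duke Mathematical Journal*, 115, 2002.

Nguyen, T.-H., Tran, T.-L., and Nguyen, K. T. Gap safe screening rules for fast training of robust support vector machines under feature noise. arXiv:2603.25221, 2026.

Ogawa, K., Suzuki, Y., and Takeuchi, I. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.

Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. Safe sample screening for support vector machines. arXiv:1401.6740, 2014.

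Shibagaki, A., Karasuyama, M., Hatano, K., and Takeuchi, I. Simultaneous safe screening of features and samples in doubly sparse modeling. *ICML*, 2016.

Shin, S., Anitescu, M., and Zavala, V. M. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32, 2022.

Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.

Wang, J., Wonka, P., and Ye, J. Scaling SVM and least absolute deviations via exact data reduction. *ICML*, 2014.

Zimmert, J., Schroeder de Witt, C., Kerg, G., and Kloft, M. Safe screening for support vector machines. *NIPS Workshop on Optimization for Machine Learning*, 2015.

## Supplementary

We repeatedly use that $t^2\le at+b^2$, with $a,b\ge0$, implies $t\le a+b$. From $\int_{\mathbb R}dt/\cosh t=\pi$ and $1/\cosh t\le2e^{-|t|}$ we get

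$$Z:=\int\omega=(\pi/\lambda)^d,\qquad\int\sqrt\omega\le(2\pi/\lambda)^d,\qquad\int_{\|z\|_\infty>L/\lambda}\omega\le\tau Z.\tag{12}$$

Our choice of $L$ ensures $\tau\le1/3$.

### A. Proofs of Lemmas 2 and 3

**Lemma 2.** Note that $\|v\|=\lambda\sqrt d/2$. In both cases $I>0$, because the spectral density is positive at $0$.

For the Gaussian kernel, $e^{v^\top z}K(z)=e^{\|v\|^2/2}K(z-v)$. Hence

$$S_v(\xi)=e^{\|v\|^2/2}e^{-\mathrm iv^\top\xi}\varphi(\xi),$$

where $\varphi$ is the standard normal density, and $\int|S_v|=e^{\|v\|^2/2}\le2$. The function $[1-2\cos t]_+$ vanishes for $|t|\le1$ and is at most $3$. So the last integral in (5) is at most $6\Pr(|v^\top\xi|>1)\le6e^{-1/(2\|v\|^2)}$.

For the Matérn kernel, $\|v\|\le1/(2p)<1$. Shifting the Fourier integral from $\xi$ to $\xi+\mathrm iv$ gives

$$S_v(\xi)=c_p\big(1-\|v\|^2+\|\xi\|^2+2\mathrm iv^\top\xi\big)^{-p},\qquad c_p>0.$$

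The shift is valid because the base has positive real part throughout the strip and the integrand decays like $\|\xi\|^{-2p}$. Since $1-\|v\|^2+\|\xi\|^2\ge2\|\xi\|\sqrt{1-\|v\|^2}$, the argument of the base is at most $\arcsin\|v\|\le\pi\|v\|/2$ in absolute value. Thus $|\arg S_v|\le\pi/4$, and so $|S_v|\le2\,\mathrm{Re}\,S_v$. Finally, $\int\mathrm{Re}\,S_v=K(0)=1$. ∎

**Lemma 3.** By translation, take $x=0$. Let $\mathbb E$ denote the average over $v\in\{\pm\lambda/2\}^d$, so that $\mathbb E\,e^{2v^\top z}=1/\omega(z)$. Define

$$F_\beta^v(\xi):=\int\omega(z)e^{v^\top z}e^{\mathrm i\xi^\top z}\,d\beta(z),\qquad N_0(\beta)^2:=\mathbb E\int|F_\beta^v|^2|S_v|\,d\xi.$$

All integrals converge absolutely, since $\omega(z)e^{v^\top z}\le2^{d/2}\sqrt{\omega(z)}$. By (5) and Fubini's theorem,

$$\mathbb E\int F_\gamma^v\,\overline{F_\beta^v}\,S_v\,d\xi=\iint\omega(z)\omega(z')\,\mathbb E\big[e^{2v^\top z}\big]K(z-z')\,d\gamma(z)\,d\beta(z')=D_0(\beta,\gamma).\tag{13}$$

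The Cauchy–Schwarz inequality gives (6a).

The unit mass $\delta_z$ satisfies $N_0(\delta_z)^2\le2\omega(z)^2\,\mathbb E\,e^{2v^\top z}=2\omega(z)$ and $D_0(\delta_z,\beta)=\omega(z)u_\beta(z)$. So (6a) gives (6b).

By (5) and the real part of (13),

$$N_0(\beta)^2\le2D_0(\beta,\beta)+\varepsilon\,\mathbb E\sup_\xi|F_\beta^v|^2.$$

Minkowski's inequality gives $\mathbb E\big(\int\omega(z)e^{v^\top z}\,d|\beta|\big)^2\le\big(\int\sqrt\omega\,d|\beta|\big)^2$, which proves (6c). ∎

### B. Proof of Theorem 4

Write $T_x(\beta):=\sum_j\omega_x(x_j)\beta_j$. Let $\nu$ be Lebesgue measure divided by $I$, so that $u_\nu\equiv1$. By (6c) and (12), $N_x(\nu)\le A$. Then (6a) gives

$$|T_x(\beta)|=|D_x(\beta,\nu)|\le A\,N_x(\beta).\tag{14}$$

With equal weights, the bias cancels from the sum of (4). With local weights it does not. The next lemma chooses an average over centers for which the bias term has the favorable sign, up to a small error.

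**Lemma 9** *Let $\beta\in\mathbb R^n\setminus\{0\}$ satisfy $\sum_j\beta_j=0$. Let $s\in\{\pm1\}$ and $\mathcal S:=\{j:s\beta_j>0\}$. There is a nonnegative measure $\mu$ on $\mathbb R^d$, of total mass at most $J$, such that*

$$s\int T_x(\beta)\,d\mu(x)\ge-\tfrac32\tau JV\|\beta\|_\infty,\tag{15}$$

$$\min_{j\in\mathcal S}u_\zeta(x_j)^2\le3\int N_x(\zeta)^2\,d\mu(x)\quad\text{for every }\zeta\in\mathbb R^n.\tag{16}$$

*Proof.* The set $\mathcal S$ is nonempty. Put $r:=L/\lambda$, and let $Q_j(r)$ be the cube with center $x_j$ and half-side $r$. Choose a maximal $Y\subseteq\mathcal S$ whose points are pairwise more than $2r$ apart in the maximum norm. Let $U:=\bigcup_{j\in Y}Q_j(3r)$, and let $\mu$ be Lebesgue measure on $U$ divided by $Z|Y|$. Its mass is at most $(6r)^d/Z\le J$.

Put $\Omega_j:=Z^{-1}\int_U\omega_x(x_j)\,dx\in[0,1]$. For $j\in\mathcal S$, maximality gives $Q_j(r)\subseteq U$, so $\Omega_j\ge1-\tau$ by (12). Since $\sum_j\beta_j=0$ and $s\beta_j\le0$ outside $\mathcal S$,

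$$s\int T_x(\beta)\,d\mu=-\frac1{|Y|}\sum_j(1-\Omega_j)s\beta_j\ge-\tau\|\beta\|_\infty\frac{|\mathcal S|}{|Y|}.$$

Moreover, using $\omega\le\sqrt\omega$,

$$\frac23\,\frac{|\mathcal S|}{|Y|}\le\frac1{|Y|}\sum_j\Omega_j=\int\sum_j\omega_x(x_j)\,d\mu\le JV.$$

This proves (15).

The cubes $Q_j(r)$, $j\in Y$, are disjoint. Applying (6b) with $z=x_j$ on each of them gives

$$\int N_x(\zeta)^2\,d\mu\ge\frac{1-\tau}{2|Y|}\sum_{j\in Y}u_\zeta(x_j)^2,$$

which implies (16). ∎

Now fix an optimal solution at $C$. Put $h':=C/C_a-1\in[0,h]$, $\vartheta:=\theta-\theta_a$, and

$$\gamma_j:=y_j\alpha_j^a,\qquad\zeta_j:=y_j(\alpha_j-\alpha_j^a),\qquad\beta:=\zeta-h'\gamma.$$

Thus $\beta_j=y_j(\alpha_j-(C/C_a)\alpha_j^a)$. All three vectors have entries of size at most $C_b$, so for each of them the last term of (6c) is at most $\eta^2$.

We have $m_j-m_j^a=y_j(u_\zeta(x_j)+\vartheta)$, and Lemma 1 reads

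$$\beta_j\big(u_\zeta(x_j)+\vartheta\big)\le0.\tag{17}$$

Multiplying by $\omega_x(x_j)$ and summing gives $D_x(\zeta,\zeta)\le h'D_x(\gamma,\zeta)-\vartheta T_x(\beta)$. By (6a) and (6c),

$$N_x(\zeta)^2\le2hN_x(\gamma)N_x(\zeta)-2\vartheta T_x(\beta)+\eta^2.\tag{18}$$

**Step 1: the reference solution.** By (6c) and (7), $N_{x_i}(\gamma)\le R_i$. By (3), $\gamma_j(f_a(x_j)+\theta_a)=\alpha_j^am_j^a\le C_a$. Hence, for every $x$,

$$N_x(\gamma)^2\le2D_x(\gamma,\gamma)+\eta^2\le2C_aV-2\theta_aT_x(\gamma)+\eta^2.\tag{19}$$

With (14), this gives $N_x(\gamma)\le R_*$. Substituting that bound into the right side of (19) also gives $R_i\le R_*$.

**Step 2: the bias.** Without bias, $\vartheta=0=B$. Suppose that $\theta$ is free. If $\beta=0$, then $\alpha=(C/C_a)\alpha^a$, and (9) follows from (3) at $C_a$.

So assume $\beta\ne0$ and $\vartheta\ne0$. The equality constraints at $C$ and $C_a$ give $\sum_j\beta_j=0$. Apply Lemma 9 with $s=\operatorname{sign}\vartheta$. By (17), $|u_\zeta(x_j)|\ge|\vartheta|$ on $\mathcal S$.

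From (18) and $2hR_*N\le N^2/2+2h^2R_*^2$,

$$N_x(\zeta)^2\le4h^2R_*^2+2\eta^2-4\vartheta T_x(\beta).$$

Integrating against $\mu$ and using (15) and (16),

$$\vartheta^2\le J(12h^2R_*^2+6\eta^2)+18\tau JC_bV|\vartheta|.$$

Therefore $|\vartheta|\le B$.

**Step 3: the margins.** Take $x=x_i$, and write $N:=N_{x_i}(\zeta)$, $P:=hR_i$ and $P':=AB$. By (14), $|T_{x_i}(\beta)|\le A(N+P)$. So (18) gives

$$N^2\le2(P+P')N+2PP'+\eta^2.$$

Since $(P+P')^2+2PP'\le(P+2P')^2$, solving this quadratic inequality gives $N\le2P+3P'+\eta$. By (6b),

$$|m_i-m_i^a|\le\sqrt2\,N+B\le\rho_i.$$

Now (3) gives (9). ∎

### C. Proof of Corollary 5

Constants here depend only on $d$ and the kernel. Let $\Lambda:=\Lambda_0+\log(M/h)$ for a large constant $\Lambda_0$, and choose

$$\lambda:=1/\Lambda,\qquad L:=\Lambda^2,\qquad V:=n_0(8/\lambda)^d.$$

To see that $V$ is valid, sum the bound $\sqrt{\omega(z)}\le\prod_k\sqrt2\,e^{-\lambda|z_k|/2}$ over a unit grid with a vertex at $x$. Each coordinate contributes at most $2\sqrt2/(1-e^{-\lambda/2})\le8/\lambda$.

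Lemma 2 gives $\varepsilon\le6e^{-2\Lambda^2/d}$. We also have $C_bV=O(M\Lambda^d)$, $J=O(\Lambda^{2d})$ and $A=O(\Lambda^{d/2})$. Since $M/h\le e^\Lambda$, a large enough $\Lambda_0$ ensures

$$\eta\le h,\qquad18\tau JC_bV\le h.$$

It remains to bound $\theta_a$ when it is free. Suppose $|\theta_a|>1$. We have $\gamma\ne0$, since otherwise (3) would force $y_j\theta_a\ge1$ for both labels. Apply Lemma 9 to $\gamma$ with $s=\operatorname{sign}\theta_a$. For $j\in\mathcal S$ we have $y_j=s$ and $m_j^a\le1$, so $|f_a(x_j)|\ge|\theta_a|-1$. Integrating (19) against $\mu$ gives

$$(|\theta_a|-1)^2\le3J(2C_aV+\eta^2)+9\tau JC_aV|\theta_a|\le O(M\Lambda^{3d})+|\theta_a|/2.$$

Hence $|\theta_a|=O(\sqrt M\Lambda^{3d/2})$. It follows that $R_i\le R_*=O(\sqrt M\Lambda^{2d})$, then $B=O(h\sqrt M\Lambda^{3d})$, and finally $\rho_i=O(h\sqrt M\Lambda^{7d/2})$. This proves (10).

For a small constant $c'$, the choice $h=c'\delta/\big(\sqrt M\log^{4d}(eM/\delta)\big)$ makes (10) at most $\delta$. A geometric grid of ratio $1+h$ gives the stated count. ∎

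### D. Proof of Theorem 6

(i) By (3), $(\alpha_j-\bar\alpha_j)(1-m_j)\ge0$. Hence

$$(\alpha_j-\bar\alpha_j)(m_j-\bar m_j)\le(\alpha_j-\bar\alpha_j)(1-\bar m_j)\le g(C,\bar\alpha_j,\bar m_j).$$

With $\zeta_j:=y_j(\alpha_j-\bar\alpha_j)$, the left side equals $\zeta_ju_\zeta(x_j)$. Sum with weights $\omega(x_j-x_i)$, then apply (6c) and (6b).

(ii) Write $C=(1-t)C_a+tC_b$ and take $\bar\alpha=(1-t)\alpha^a+t\alpha^b$. The function $g$ is linear in $(C,\alpha)$ and convex in $m$. By (3), it vanishes at $(C_a,\alpha_j^a,m_j^a)$ and at $(C_b,\alpha_j^b,m_j^b)$. So the sum in (11) is at most $t(1-t)\Gamma_i$, and

$$\Big|m_i-\frac{m_i^a+m_i^b}2\Big|\le|1-2t|\,\frac{|m_i^a-m_i^b|}2+2\sqrt{t(1-t)\Gamma_i}+\sqrt2\,\eta.$$

Since $(1-2t)^2+4t(1-t)=1$, the Cauchy–Schwarz inequality finishes the proof. ∎

### E. Proofs of Propositions 7 and 8

**Proposition 7.** Let $\Pi$ be the orthogonal projection onto the stated span. Take $w=w^*+v$ with $\Pi v=0$ and $\|v\|^2\le2(1+CW)^2$. From $w^*=\sum_j\alpha_j^*z_j$ and (3),

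$$\langle w^*,w^*-\tilde w\rangle=C\big(H(\tilde w)-H(w^*)\big)-\Delta(\tilde w).$$

Therefore

$$\|w\|^2-\langle\tilde w,w\rangle=\|v\|^2+\langle w^*,w^*-\tilde w\rangle\le C\big(H(\tilde w)-H(w^*)\big).$$

This places $w$ in every set (II). It also places $w$ in every set (I), because

$$\sum_j\tilde\alpha_j(1-\langle z_j,w\rangle)=\sum_j\tilde\alpha_j(1-\langle z_j,w^*\rangle)\le CH(w^*).$$

The sets (III) contain $w$ because $v\perp\tilde w$.

We have $|\langle z_i,w^*\rangle-1|\le1+CW$ and $\|z_i\|=1$. If $\|\Pi z_i\|^2\le1/2$, then some admissible $v$ parallel to $z_i-\Pi z_i$ gives $\langle z_i,w\rangle=1$, so instance $i$ is not screened.

The Gram matrix of the $z_i$ has norm at most $W$, so $\sum_i\|\Pi z_i\|^2\le qW$. Thus at most $2qW$ instances have $\|\Pi z_i\|^2>1/2$. ∎

**Proposition 8.** By Corollary 5, fix $h\le1/20$ such that $\rho_i\le1/20$ whenever $n_0\le3$ and $C_b\le0.7$. Choose

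$$C_a<C'<C^*<2/3<C_b=(1+h)C_a.$$

All these numbers lie in $[0.6,0.7]$. We use two kinds of blocks. For $C$ in this range, their solutions in isolation are verified directly from (3).

- A *triple* has three equally spaced positive instances, with kernel value $3/4$ between neighbors and hence $81/256$ between the outer two. The outer multipliers equal $C$ and the middle one is $[1-3C/2]_+$. The middle margin is $\max(1,3C/2)$. The outer margins are below $0.88$ for $C\le2/3$, and below $0.93$ throughout.
- A *pair* has two negative instances with kernel value $1/C'-1$. Their multipliers are $\min(C,C')$ and their margins are $\min(C/C',1)$.

Place $n/5$ blocks of each kind on the line, with a common large spacing. In the full solution, the multipliers of a block solve that block's dual with a perturbed linear term. The perturbation tends to $0$ as the spacing grows, uniformly in $n$. Each block's Gram matrix is positive definite, so all multipliers and margins tend to the values above, again uniformly in $n$. We fix a sufficiently large spacing. Then $n_0\le3$ and $W\le3$.

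(i) The outer instances have $m_i^a<0.9$, so (9) screens them out. At $C^*$, every other instance has $0<\alpha_i<C^*$ and cannot be screened.

(ii) Take $C=C^*$ and $\tilde w=(1-t)w_a+tw_b$. An isolated triple and pair together contribute to $\Delta(\tilde w)$ at least

$$t\,(1-3C^*/2)(3C_b/2-1)+(1-t)(C^*-C')(1-C_a/C').$$

This is bounded below by a positive constant on $0\le t\le1$. By continuity of $g$, half of that constant remains at our spacing. So $\Delta(\tilde w)$ grows linearly in $n$, uniformly in $t$. For large $n$, Proposition 7 applies with $q\le q_0+3$ and $W\le3$. ∎
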